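# A Dilogarithm Law for Swapping Short-lived Entanglement along Repeater Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a chain of $N$ entanglement queues. Each link generates Bell pairs as a Poisson process, on average $\rho$ per lifetime of a pair. A stored pair spanning $k$ links is lost, with heralding, at rate $\mu_k$, where $1=\mu_1\le\mu_2\le\cdots$. Memories are unlimited, swaps are instantaneous and deterministic, and there is no error correction. We prove that, as $\rho\to\infty$, the best end-to-end rate over all adaptive swapping policies is
$$\sup_{0<u\le1}\frac{(u\rho-\log N)_+}{\operatorname{Li}_2(u)}+o(\rho).$$
This holds for all $N$ if $\mu_k\to\infty$, however slowly. For arbitrary $\mu_k$, including constant loss, it holds whenever the formula is at least $0.433\rho$. We also prove that, for every fixed $\rho$ and all such $\mu_k$, the best rate decays exponentially in $N$.

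## 1. Introduction

Elsayed, Izyumtseva, KhudaBukhsh and Rizk [1] model an entanglement-assisted link by two queues. One holds messages. The other holds short-lived Bell pairs and, left alone, is an $M/M/\infty$ queue. They prove averaging theorems for one link and propose networks of such queues as the next step.

In a network, pairs on consecutive links are joined by entanglement swapping, and each pair must survive until its partners arrive. The first question is therefore how many end-to-end pairs can be offered to the message queue at all. This is a control problem whose state space grows at least exponentially with the number of links. We ask how its value depends on that number and on the *link efficiency* $\rho$, the generation rate of a link divided by the loss rate of a one-link pair [2].

**Mathematical contributions.** We work with Poisson generation, heralded exponential loss, unlimited memory and ideal swaps (Section 2). Let $C(N,\rho)$ be the best rate on a chain of $N$ links, and put
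$$\kappa(\alpha)=\sup_{0<u\le1}\frac{(u-\alpha)_+}{\operatorname{Li}_2(u)},\qquad \alpha=\frac{\log N}{\rho}.$$
Theorem 4.3 shows that $C(N,\rho)/\rho=\kappa(\alpha)+o(1)$ as $\rho\to\infty$ in two cases:

- for every $\alpha$, if the loss rate of a pair tends to infinity with its length;
- for $\alpha\le\alpha_0=0.3398\ldots$, for every nondecreasing sequence of loss rates.

For example, whatever that sequence, delivering half the generation rate over a long chain requires $\rho\approx3.81\log N$, and this suffices. In the first case the limiting fraction vanishes exactly at $\alpha=1$. For bounded loss rates we locate this point only within $[1,\pi^2/3-1]$, and the exact rate for $\alpha_0<\alpha<\pi^2/3-1$ remains open.

The fraction $\kappa(\alpha)$ of the minimum cut is asymptotically achievable between any two nodes of any network with $N$ links of efficiency at least $\rho$ (Corollary 4.5). So chains are the worst networks wherever the law holds. Theorem 5.1 shows that no finite link efficiency gives a distance-independent rate on a chain.

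The difficulty lies in the upper bounds. The loss of a long pair shortens many queues at once, so a policy controls the dependence between the queues. We change the measure to make one queue short. The changed system belongs to the same class as the original, so the unknown optimum for shorter chains limits its number of long pairs. This controls a second moment, and a maximum principle in the length scale then identifies the optimum.

**Connection to existing literature on repeater chains.** For perfect memories, optimal rates follow from flow and linear programming arguments [3, 4]. With decoherence, optimal policies have been computed numerically for short chains with two qubits per repeater [5], most recently for up to nine nodes [6]. Particular policies have been analysed or simulated [7, 8, 9]. The probabilistic cutoffs of [8] are a discrete-time form of our constant loss.

Queueing analyses with many perishable pairs treat a switch or a single repeater [10, 11, 12], or a fixed number of components in heavy traffic [13]. Multiplexing is known to mitigate short lifetimes [14], and [15] derives rate–distance scalings for specific protocols. Exponential decay and logarithmic resource bounds appear in [16] for a different model, transmission through a sequence of noisy channels. We know of no earlier matching asymptotic bounds over all swapping policies for long chains with decoherence.

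The truncated second moment below follows the approach developed for the generalised random energy model and branching random walks [17, 18]. There the tree of correlations is given. Here the policy builds it while observing the noise.

Section 2 defines the model and Section 3 gives the protocol. Sections 4 and 5 prove the two theorems, and Section 6 discusses them. Standard tools are collected in Appendix A.

**Notational conventions.** We write $z_+=\max(z,0)$ and $\ell(z)=z\log z-z+1$, with $\ell(0)=1$. The dilogarithm is
$$\operatorname{Li}_2(u)=\sum_{m\ge1}\frac{u^m}{m^2}=-\int_0^\infty\log(1-ue^{-s})\,ds.$$
An event holds *with high probability* if it fails with probability at most $e^{-c\rho}$ for all large $\rho$. The constant $c>0$ and the threshold for $\rho$ must not depend on the system, link or time considered.

## 2. Stochastic Model

The links are numbered $1,\dots,N$. A Bell pair between two nodes is identified with the interval of links between them. The state is a finite multiset of such *pairs*, initially empty. A pair is *full* if it covers all links. We fix a sequence $1=\mu_1\le\mu_2\le\cdots$ that does not depend on $N$ or $\rho$.

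Each link $i$ gives birth to pairs $\{i\}$ as a Poisson process of rate $\rho$. Each stored pair of length $k$ is lost at rate $\mu_k$. Births and losses are driven by independent Poisson random measures. At any time a policy may

- *swap*, replacing two adjacent intervals by their union;
- *trim*, replacing an interval by a subinterval, possibly empty;
- *deliver*, removing a full pair.

Trimming covers discarding, and also swaps of two pairs on the same side of a node. A policy may use the whole past and independent randomness, and it acts finitely often in bounded time. If $D(T)$ counts the deliveries up to time $T$, the *capacity* is
$$C(N,\rho)=\sup_{\text{policies}}\ \limsup_{T\to\infty}\frac{\mathsf E D(T)}{T}.$$

Two choices of loss rates are natural. If a swapped pair expires with the first of its constituents, then $\mu_k=k$. If only its two stored qubits can be lost, then $\mu_k=1$, and early swapping reduces the exposure to loss. Failed swaps and memory limits can be simulated by discarding, so our upper bounds apply to them too.

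We need a larger class of processes that is closed under certain changes of measure. Let $X_i(t)$ be the number of pairs covering link $i$, and let $G(t)\le\min_iX_i(t)$ be the number of full pairs.

**Definition 2.1.** An *admissible system* is an adapted, nonexplosive jump process of multisets of intervals, initially empty. It comes with counting processes of births and losses, no two of which jump together, such that:

1. births at each link have predictable intensity at most $\rho$;
2. each pair has a bounded predictable loss intensity, at least $1$ if the pair is full, and at least $\mu_k$ if it has length $k$ and is not full;
3. at each time, the jump of $X_i$ is at most the number of births at $i$ minus the number of losses of pairs covering $i$.

Intersecting all pairs with a subset of the links gives an admissible system on that subset. For $c>0$, the process $(1+ce^t)^{X_i(t)}\exp(-\rho ce^t)$ is a supermartingale. This is the classical $M/M/\infty$ function [19, Chapter 6], also used in [1]. It gives
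$$\mathsf E z^{X_i(t)}\le e^{\rho(z-1)}\quad(z\ge1),\qquad \big(\mathsf E X_i(t)^2\big)^{1/2}\le3(1+\rho).\tag{2.1}$$
The second bound follows from the first with $z=e^{1/(1+\rho)}$, since $w^2\le e^w$ for $w\ge0$.

Given a policy, keep each delivered pair in the state for an independent exponential time of mean one. The result is admissible. If $G'\le G$ counts the retained pairs, then $\mathsf ED(T)=\mathsf EG'(T)+\int_0^T\mathsf EG'(t)\,dt$. Hence
$$\limsup_{T\to\infty}\mathsf ED(T)/T\le\sup_t\mathsf EG(t).\tag{2.2}$$

## 3. The Clocked Protocol

We first parametrise $\kappa$. For $q>0$ put
$$\chi(q)=\frac{1-e^{-q}}q,\qquad \Lambda(q)=\int_0^q\frac{p\,dp}{e^p-1}=\operatorname{Li}_2(1-e^{-q}),\qquad A(q)=1-e^{-q}-\chi(q)\Lambda(q),$$
and extend these functions continuously to $q=0$.

**Lemma 3.1.** *We have $A'=-\chi'\Lambda$, and $A$ increases from $0$ to $1$. Moreover,*
$$\max_{0\le u\le1}\{u-\chi(q)\operatorname{Li}_2(u)\}=A(q),\qquad \kappa(A(q))=\chi(q).$$
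*Thus $\kappa$ is continuous, decreases strictly from $1$ to $0$ on $[0,1]$, and vanishes afterwards.*

*Proof.* The formula for $A'$ follows from $\chi(q)\Lambda'(q)=e^{-q}$. The derivative of $p\mapsto1-e^{-p}-\chi(q)\Lambda(p)$ is $\Lambda'(p)(\chi(p)-\chi(q))$. Since $\chi$ decreases, the maximum is at $p=q$. Rearranging gives the value of $\kappa$. ∎

The *clocked protocol* acts only at multiples of a period $\delta$, called ticks. At each tick, link $i$ gives up $k_i$ pairs, or all it has if it is short. If no link is short, these pairs are swapped along their routes and delivered. Otherwise they are discarded. The links therefore evolve independently, and no long pair is ever stored.

**Lemma 3.2.** *Suppose that a link has birth rate $\lambda$ and gives up $k\ge1$ pairs per tick. For $0<u<1$, the upper limit of the probability that it is short at the $m$-th tick, as $m\to\infty$, is at most*
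$$(1-u)^{-(k-1)}\exp\Big(-\lambda u+\frac k\delta\operatorname{Li}_2(u)\Big).$$

*Proof.* Let $Y_m$ be its content just before tick $m$. Put $\phi_m(u)=\mathsf E(1-u)^{Y_m}$ and $w=e^{-\delta}$. The variable $Y_{m+1}$ is a binomial thinning of $(Y_m-k)_+$, with survival probability $w$, plus an independent Poisson variable of mean $\lambda(1-w)$. Therefore
$$\phi_{m+1}(u)\le e^{-\lambda u(1-w)}(1-uw)^{-k}\phi_m(uw).$$
Iterate from $\phi_0=1$, and use $-\sum_{j\ge1}\log(1-uw^j)\le\operatorname{Li}_2(u)/\delta$. Markov's inequality completes the proof. ∎

Taking $k=1$ and $\delta=1/r$ gives, for all $N,\rho,r>0$ and $0<u\le1$,
$$C(N,\rho)\ge r\big(1-e^{-\rho u+r\operatorname{Li}_2(u)}\big)_+^N.\tag{3.1}$$

## 4. Capacity Law

For $a\ge0$, let $y^*(a)$ be the infimum of the $y\ge 0$ such that $G(t)\le y\rho$ with high probability, uniformly over $t$ and over all admissible systems with at least $e^{a\rho}$ links. The function $y^*$ is nonincreasing, and $y^*\le1$ by (2.1).

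A *tilt* is a pair of bounded measurable functions $\beta:[0,S]\to[0,1]$ and $\theta:[0,S]\to[1,\infty)$, with $0<S<\infty$. They will slow the births and speed up the losses at one link. The first lemma bounds $y^*$ at one length scale by its values at smaller scales.

**Lemma 4.1.** *Let $0\le b<\alpha$ and $y>y^*(b)$. Given a tilt, let $W$ solve*
$$\dot W=\beta-y-W-(\theta-1)W_+,\qquad W(0)=1-y.\tag{4.1}$$
*Assume that*
$$\int_0^S\big(\ell(\beta)+W_+\ell(\theta)\big)\,dt<\alpha.\tag{4.2}$$
*Assume also that either $\mu_k\to\infty$ or*
$$\sup_{0\le a\le b}\Big\{a+\int_0^S\min\big(W,\,y^*(a)-y\big)_+\,\ell(\theta)\,dt\Big\}<\alpha.\tag{4.3}$$
*Then $y^*(\alpha)\le y+W(S)$.*

*Proof.* The hypotheses are strict and $W$ depends continuously on $\beta$. We may therefore assume that $\beta$ is bounded away from zero. Choose $\varepsilon>0$ so that all hypotheses hold with $\alpha-3\varepsilon$ in place of $\alpha$. Take a grid $0=a_0<\dots<a_J=b$ of mesh at most $\varepsilon$, and put $n_j=\lceil e^{a_j\rho}\rceil$.

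Fix an admissible system and a time $T$. By restriction, we may assume that there are $N=\lceil e^{\alpha\rho}\rceil$ links. By delaying the start, we may assume $T\ge S$. Relabel $[T-S,T]$ as $[0,S]$, and put $M=\lfloor N/2\rfloor$. Throughout, $\rho$ is large enough that $n_J\le M$.

**Change of measure.** Fix a link $i\le M$. The *reach* of a pair $I\ni i$ is $\max I-i+1$. List the pairs covering $i$ by decreasing reach, breaking ties by a fixed rule. Call such a pair *exposed* if it is not among the first $\lceil y\rho\rceil$ and its reach is less than $n_J$. These notions refer to the state just before the current time.

During $[0,S]$, replace the birth intensity $\gamma$ at $i$ by $\min(\gamma,\rho\beta)$. Replace the loss intensity $\gamma$ of each exposed pair by $\max(\gamma,\theta)$. Let $L_i$ be the terminal value of the density process in (A.1). This process is bounded by $e^{\rho S}\|\theta\|_\infty^{X_i(0)+B}$, where $B$ counts the births at $i$ during $[0,S]$. The bound is integrable, so $\mathsf Q_i=L_i\mathsf P$ is a probability measure.

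Under $\mathsf Q_i$ the system is again admissible. Let $L_{i,j}$ be the factor of $L_i$ contributed by pairs while their reach is at least $n_j$. In particular, $L_{i,J}=1$.

**The tilted queue.** Fix a small $\eta>0$ with $\eta<y-y^*(b)$. Constants implicit in $O(\cdot)$ do not depend on $\eta$ or $\rho$.

With high $\mathsf Q_i$-probability, $X_i(0)\le(1+\eta)\rho$ and $B\le2\rho S$. On this event both $X_i$ and the number of losses at $i$ are $O(\rho)$. By (A.2), each of the finitely many compensated jump sums used below is then uniformly at most $\eta\rho$, with high probability.

Let $G_j(t)$ count the pairs covering $i$ with reach at least $n_j$. These are the full pairs of the system restricted to $\{i,\dots,i+n_j-1\}$. The definition of $y^*$ applies to this restriction under $\mathsf Q_i$. By Fubini's theorem and Markov's inequality, with high probability
$$G_j(t)\le(y^*(a_j)+\eta)\rho\qquad(0\le j\le J)\tag{4.4}$$
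outside a set of times of measure at most $\eta$.

When (4.4) holds, $G_J\le y\rho$, so exactly $(X_i-\lceil y\rho\rceil)_+$ pairs are exposed. Births and losses then give $X_i/\rho$ a drift of at most $F(t,X_i/\rho)+O(1/\rho)$, where
$$F(t,z)=\beta(t)-z-(\theta(t)-1)(z-y)_+.$$
At the remaining times this drift is at most $1$. Other transitions do not increase $X_i$. The function $F$ decreases in $z$, and $H=y+W$ solves $\dot H=F(t,H)$ with $H(0)=1$. Thus (A.3) gives, with high probability,
$$X_i(t)/\rho\le y+W(t)+O(\eta)\qquad(0\le t\le S).\tag{4.5}$$

**Size of the densities.** We use the formula for $\log L$ in (A.1). A changed birth intensity contributes $\gamma\ell(\rho\beta/\gamma)\le\rho\ell(\beta)$ to its drift. A changed loss intensity contributes $\gamma\ell(\theta/\gamma)\le\ell(\theta)$.

At most $(X_i-y\rho)_+$ pairs are exposed. Since the list is ordered by reach, at most $(G_j-y\rho)_+$ exposed pairs have reach at least $n_j$. Also $G_j\le X_i$. Hence (4.4) and (4.5) give, with high probability,
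$$\rho^{-1}\log L_i\le\int_0^S\big(\ell(\beta)+W_+\ell(\theta)\big)dt+O(\eta),$$
$$\rho^{-1}\log L_{i,j}\le\int_0^S\min\big(W,y^*(a_j)-y\big)_+\ell(\theta)\,dt+O(\eta).$$

Let $E_i$ be the event that
$$X_i(S)\le(y+W(S)+\varepsilon)\rho,\qquad L_i\le e^{(\alpha-\varepsilon)\rho},\qquad L_{i,j}\le e^{(\alpha-a_{j+1}-\varepsilon)\rho}\quad(0\le j<J).$$
Under (4.2) and (4.3), $E_i$ has high $\mathsf Q_i$-probability once $\eta$ is small.

The same holds without (4.3) if $\mu_k\to\infty$. The bound for $j=0$ follows from (4.2). An exposed pair is never full, so for large $\rho$ an exposed pair of reach at least $n_1$ already has loss intensity above $\|\theta\|_\infty$. Thus $L_{i,j}=1$ for $j\ge1$.

**Second moment.** We return to $\mathsf P$ and put $Z=\sum_{i\le M}L_i\mathbf 1_{E_i}$. Then $\mathsf EZ\ge M(1-e^{-c\rho})$.

Take $i<i'$, and let $j\le J$ be the largest index with $n_j\le i'-i$. The process $L_i/L_{i,j}$ jumps only at births at $i$ and at losses of pairs that do not cover $i'$. It therefore has no common jumps with $L_{i'}$. Their product is a positive local martingale starting from one, so
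$$\mathsf E\big[(L_i/L_{i,j})\,L_{i'}\big]\le1.$$
For $j=J$ this says $\mathsf E[L_iL_{i'}]\le1$. For $j<J$ we use the bound on $L_{i,j}$ from $E_i$, and there are at most $n_{j+1}$ choices of $i'$. Including the diagonal terms,
$$\mathsf EZ^2\le M^2+Me^{(\alpha-\varepsilon)\rho}+2M\sum_{j<J}n_{j+1}e^{(\alpha-a_{j+1}-\varepsilon)\rho}=M^2\big(1+O(e^{-\varepsilon\rho})\big).$$
Since $\mathsf P(Z>0)\ge(\mathsf EZ)^2/\mathsf EZ^2$, some $E_i$ occurs with high probability. Then $G(S)\le X_i(S)\le(y+W(S)+\varepsilon)\rho$. As $\varepsilon$ was arbitrarily small, the lemma follows. ∎

Condition (4.3) contains the unknown function $y^*$. A maximum principle removes it.

**Lemma 4.2.** *Let $f$ be positive, continuous and strictly decreasing on $[0,\bar\alpha]$, with $f(0)\ge1$. Suppose that for every $\alpha\le\bar\alpha$ with $x=f(\alpha)<1$, and every $\Delta>0$, there are a tilt and an absolutely continuous $R\ge0$ such that*
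$$\dot R\ge\beta-x-\theta R,\qquad R(0)\ge1-x-\Delta,\qquad R(S)=0,\tag{4.6}$$
$$\int_0^S\big(\ell(\beta)+R\,\ell(\theta)\big)dt<\alpha,\tag{4.7}$$
*and, unless $\mu_k\to\infty$,*
$$\int_0^S\min\big(R,f(a)-x\big)\,\ell(\theta)\,dt\le\alpha-a\qquad(0\le a\le\alpha).\tag{4.8}$$
*Then $y^*\le f$ on $[0,\bar\alpha]$.*

*Proof.* Suppose that $\Delta=\sup_{[0,\bar\alpha]}(y^*-f)>0$. Take a maximising sequence $a_m\to\alpha$, and put $x=f(\alpha)$. Then $y^*(a_m)\to x+\Delta\le1$, so $x<1$ and $\alpha>0$. By monotonicity,
$$y^*(\alpha')\ge x+\Delta\qquad\text{for all }\alpha'<\alpha.\tag{4.9}$$

Take the tilt and the function $R$ supplied for $\alpha$ and $\Delta$. For any $y\ge x+\Delta$, the solution of (4.1) satisfies $W(0)\le R(0)$ and
$$\frac d{dt}(R-W)\ge\Delta-\|\theta\|_\infty|R-W|.$$
Hence $W\le R$ and $W(S)\le-c$, with $c>0$ independent of $y$. Choose $y=x+\Delta+c/2$, so that $y+W(S)<x+\Delta$. Choose $b<\alpha$ with $f(b)<x+c/2$. Then $y^*(b)<y$, and (4.7) gives (4.2).

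Suppose that (4.8) holds. For $a\le b$ we have $y^*(a)-y\le f(a)-c/2-x$. If the right side is nonpositive, the expression in braces in (4.3) is at most $b$. Otherwise the right side equals $f(a')-x$ for some $a'\in(a,\alpha)$, and that expression is at most $\alpha-(a'-a)$. Uniform continuity of $f$ bounds $a'-a$ away from zero. This proves (4.3).

The strict hypotheses of Lemma 4.1 therefore also hold with some $\alpha'\in(b,\alpha)$ in place of $\alpha$. We obtain $y^*(\alpha')<x+\Delta$, contradicting (4.9). ∎

We can now state the main result. Put
$$\alpha_0=A(2)=0.3398\ldots,\qquad \alpha_1=\frac{\pi^2}3-1=2.2898\ldots,$$
so that $\kappa(\alpha_0)=(1-e^{-2})/2=0.4323\ldots$.

**Theorem 4.3 (Capacity law).** *Fix loss rates $1=\mu_1\le\mu_2\le\cdots$, and write $\alpha=\rho^{-1}\log N$. As $\rho\to\infty$, we have $C(N,\rho)/\rho\ge\kappa(\alpha)-o(1)$ uniformly in $N$. Moreover:*

*(a) If $\mu_k\to\infty$, then $C(N,\rho)/\rho=\kappa(\alpha)+o(1)$ uniformly in $N$.*

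*(b) For any such loss rates, $C(N,\rho)/\rho=\kappa(\alpha)+o(1)$ uniformly over $\alpha\le\alpha_0$.*

*(c) For any such loss rates, $C(N,\rho)/\rho=o(1)$ uniformly over $\alpha\ge\alpha_1$.*

*Proof.* **Reduction to $y^*$.** If $0<x<\kappa(a)$, there is $u$ with $u-x\operatorname{Li}_2(u)>a$. Then (3.1) with $r=x\rho$ gives $C\ge(x-o(1))\rho$ for all $N\le e^{a\rho}$. Conversely, (2.1), (2.2) and the Cauchy–Schwarz inequality give $C\le(y^*(a)+o(1))\rho$ for all $N\ge e^{a\rho}$.

Uniformity follows by using a fine finite grid of values of $a$, since $\kappa$ is continuous and vanishes beyond $1$. It remains to bound $y^*$.

**Choice of the tilt.** Let $p(t)$ solve $\dot p=e^p-1$ from a small $p(0)>0$. Set
$$\beta=e^{-p},\qquad\theta=e^p,\qquad R_x(p)=\frac{1-e^{-p}-xp}{e^p-1}=(\chi(p)-x)\frac p{e^p-1}.$$
Differentiation gives
$$\frac d{dt}R_x=\beta-x-\theta R_x,\qquad \frac d{dt}\big[1-e^{-p}-x\Lambda(p)-pR_x\big]=\ell(\beta)+R_x\ell(\theta).\tag{4.10}$$
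As $p\downarrow0$, $R_x$ tends to $1-x$ and the bracket tends to $0$. Also $\ell(\theta)\,dt=d\Gamma(p)$, where
$$\Gamma(s)=\int_0^s\Big(p-1+\frac p{e^p-1}\Big)dp=\Lambda(s)+\frac{s(s-2)}2.\tag{4.11}$$

**Proof of (a) and (b).** We apply Lemma 4.2 with $f=\kappa$. Write $\alpha=A(q)$ and $x=\chi(q)$. Let $S$ be the time at which $p$ reaches $q$, and take $R=R_x(p)$. Then (4.6) holds if $p(0)$ is small.

By (4.10), the integral in (4.7) would equal $A(q)$ if $p$ ran over all of $(0,q)$. It is strictly smaller because $p(0)>0$. If $\mu_k\to\infty$, we conclude that $y^*\le\kappa$ on $[0,1)$. Monotonicity gives $y^*(1)=0$, which proves (a).

For (b), let $q\le2$ and $a=A(r)$ with $0\le r\le q$. Since $R_x(p)\le\chi(p)-\chi(q)$, the integral in (4.8) is at most
$$\int_0^q\big(\chi(\max(p,r))-\chi(q)\big)\,d\Gamma(p)=\int_r^q-\chi'(s)\,\Gamma(s)\,ds.$$
By (4.11), $\Gamma\le\Lambda$ on $[0,2]$. By Lemma 3.1, the last integral is therefore at most $A(q)-A(r)=\alpha-a$. Hence $y^*\le\kappa$ on $[0,\alpha_0]$.

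**Proof of (c).** For $0\le x\le2$ define
$$g(x)=1+\int_x^2\Gamma(\log(2/r))\,dr.$$
Then
$$g(0)=1+2\int_0^\infty\Gamma'(s)e^{-s}ds=1+2\Big(\frac{\pi^2}6-1\Big)=\alpha_1.$$
Let $f=g^{-1}$ on $[1,\alpha_1)$, and let $f(a)=3-a$ on $[0,1]$.

Given $x=f(\alpha)<1$, run the tilt above until $e^{-p}=x$, with $R=R_0(p)=e^{-p}$. Then use $\beta=0$ and $\theta=1$ for a further time $\log2$. At time $t$ into this second phase, put $R=x(2e^{-t}-1)$. Condition (4.6) holds for small $p(0)$.

By (4.10) for $R_0$, the integral in (4.7) is less than
$$1-x+x\log x+\log2=\int_x^1\log(1/r)\,dr+\log2.$$
Since $p/(e^p-1)\ge1-p/2$, we have $\Gamma(s)\ge s^2/4\ge s-1$. Thus $\log(1/r)\le\Gamma(\log(2/r))+1-\log2$, and the last display is at most $g(x)=\alpha$.

Only the first phase contributes to (4.8). Its contribution is at most
$$\int_0^{\min(1,f(a)-x)}\Gamma\Big(\log\frac1{\max(x,w)}\Big)dw\le\int_x^{\min(2,f(a))}\Gamma(\log(2/r))\,dr\le\alpha-a.$$
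Here we put $r=x+w$ and used $\max(x,w)\ge r/2$. Lemma 4.2 gives $y^*\le f$ on $[0,\alpha_1)$, so $y^*(\alpha_1)=0$. ∎

With unequal links, the bottleneck can be a large group of moderately slow links.

**Corollary 4.4 (Unequal links).** *Assume $\mu_k\to\infty$ and fix $K\ge1$. Let a chain have birth rates $\rho\le\lambda_1\le\dots\le\lambda_N\le K\rho$, placed in any order. As $\rho\to\infty$, its capacity is, uniformly,*
$$\min_{1\le k\le N}\lambda_k\,\kappa\Big(\frac{\log k}{\lambda_k}\Big)+o(\rho).$$

*Proof.* The restriction to the $k$ slowest links is admissible with parameter $\lambda_k$. So (2.2) and $y^*\le\kappa$ give the upper bound.

Let $r$ be the displayed minimum less $\varepsilon\rho$, and suppose $r>0$. Then $\log N\le K\rho$. Use one pair per tick and $\delta=1/r$. By Lemmas 3.1 and 3.2 and the uniform continuity of $\kappa$, the $k$-th slowest link is short with limiting probability at most $e^{-c\rho}/k$, where $c=c(\varepsilon,K)>0$. These probabilities sum to at most $(1+K\rho)e^{-c\rho}$. ∎

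**Corollary 4.5 (Networks and many users).** *Fix $\alpha\ge0$ and $0<x<\kappa(\alpha)$. For large $\rho$, consider any graph with at most $e^{\alpha\rho}$ links, all with birth rates $\lambda_i\ge\rho$.*

1. *Any two given nodes can be supplied at $x$ times the weight of a minimum cut between them.*
2. *If the graph is a chain and rates $d_I\ge0$ satisfy $\sum_{I\ni i}d_I\le\lambda_i$ for every $i$, then all intervals $I$ can be supplied simultaneously at rates $xd_I$.*

*In cases (a) and (b) of Theorem 4.3, the constant $\kappa(\alpha)$ cannot be increased.*

*Proof.* Take $x<x'<\kappa(\alpha)$. Choose $u<1$ and then $\delta>0$ such that
$$\alpha'=u-x'\operatorname{Li}_2(u)+x'\delta\log(1-u)>\alpha.$$
Use the clocked protocol with $k_i=\lceil x'\delta\lambda_i\rceil$. By Lemma 3.2, some link is short with limiting probability at most $e^{2/\delta-(\alpha'-\alpha)\rho}$, which tends to zero.

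For the first claim, route an integral maximum flow with capacities $k_i$ at each successful tick. For the second, note that interval matrices are totally unimodular. So $x'\delta d$ is a convex combination of integer vectors $z\ge0$ with $\sum_{I\ni i}z_I\le k_i$, and we sample one at each tick. The homogeneous chain shows optimality. ∎

## 5. Exponential Decay

On two-dimensional lattices, percolation can give a rate that does not decay with distance [20]. On a chain with $\mu_k=1$, one might hope for the same by swapping early and repairing gaps from stock. A Peierls-type counting argument rules this out.

**Theorem 5.1 (Exponential decay).** *Let $\rho>0$, $S=4\log(2000(1+\rho))$ and $n=1+\lceil Se^{\rho S}\rceil$. For all loss rates as in Section 2 and all $N$,*
$$C(N,\rho)\le3(1+\rho)\,e^{-\lfloor N/n\rfloor}.$$

*Proof.* Fix a policy, retain delivered pairs as in (2.2), and fix a time $T$. Put $m=\lfloor N/n\rfloor$. By (2.1), (2.2) and the Cauchy–Schwarz inequality, it suffices to prove $\mathsf P(G(T)\ge1)\le e^{-2m}$.

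**Markers.** Let each birth create a token. A pair carries one token for each of its links. Swaps concatenate tokens, and trimming removes tokens from the ends. The *age* of a token is $T$ minus its birth time.

Take $m$ consecutive blocks of $n$ links. For an integer $k\ge0$, let $i(j,k)$ be the first link of block $j$ that has no birth of age in $[k,k+S]$. If there is none, take the first link of the block.

Suppose that a full pair is present at time $T$, and call its tokens *final*. Let $k_j$ be the integer part of the smallest age of a final token in block $j$, and put $k_0=0$. The *marker* of block $j$ is the final token at link $i(j,k_j)$. Its age $s_j$ is at least $k_j$. Let $\nu(t)$ be the number of pairs that hold markers at time $T-t$.

**Exposure to loss.** If two final tokens share a pair at some time, all tokens between them in that pair are final. In particular, all final tokens between them have already been born.

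If $k_j+1<t$, block $j$ has a final token that is unborn at time $T-t$. Hence a pair at that time holds at most two markers $j$ with $k_j+1<t<s_j$. Indeed, if it held three, it would cover the block of the middle one. Likewise, it holds at most two markers $j$ with $k_{j-1}+1<t<s_j$. If it held three, it would cover the block preceding the last one. Integrating and averaging the two resulting bounds gives
$$\int_0^T\nu(t)\,dt\ge\frac14\sum_{j=1}^m\big[(s_j-k_j-1)_++(s_j-k_{j-1}-1)_+\big].$$
Since $k_0=0\le k_m$, we have $\sum_j(k_j-k_{j-1})_+\ge\frac12\sum_j|k_j-k_{j-1}|$. Therefore
$$\int_0^T\nu(t)\,dt\ge v:=\frac14\sum_j(s_j-k_j)+\frac18\sum_j|k_j-k_{j-1}|-\frac m2.\tag{5.1}$$

**Summation over markers.** Condition on all births, which leaves the loss intensities unchanged. Fix integers $k_j\ge0$ and, for each $j$, a token of age $s_j\ge k_j$ born at $i(j,k_j)$.

Every pair has loss intensity at least one. So the exponential of the accumulated time spent by pairs holding these tokens, set to zero when one such pair is lost, is a supermartingale. The conditional probability that these tokens are the markers of a full pair with the given $k_j$ is thus at most $e^{-v}$, by (5.1).

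Let $Y_{j,k}=\sum e^{-(s-k)/4}$, summed over the ages $s\ge k$ of births at $i(j,k)$. Births in different blocks are independent, so a union bound gives
$$\mathsf P(G(T)\ge1)\le e^{m/2}\sum_{k_1,\dots,k_m\ge0}\ \prod_{j=1}^me^{-|k_j-k_{j-1}|/8}\,\mathsf EY_{j,k_j}.$$

The link $i(j,k)$ depends only on births with ages in $[k,k+S]$. Older births therefore contribute at most $4\rho e^{-S/4}$ to $\mathsf EY_{j,k}$. Ages in $[k,k+S]$ contribute only at the first link of the block, and only if the other $n-1$ links all have such births. Thus
$$\mathsf EY_{j,k}\le4\rho e^{-S/4}+4\rho(1-e^{-\rho S})^{n-1}\le8\rho e^{-S/4}\le\frac1{250}.$$
Finally, $\sum_{k\in\mathbb Z}e^{-|k|/8}<17$ and $17e^{1/2}/250<e^{-2}$. ∎

## 6. Discussion

### Consequences for the message queue

In [1], generation and loss are both accelerated by the same scaling parameter. This multiplies the capacity by that parameter and leaves $\rho$ unchanged. If each message needs one end-to-end pair, no policy can sustain an arrival rate above the capacity. The decay in Theorem 5.1 therefore persists however large the separation of time scales.

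### Notes on protocol design

Wherever the law holds, global information and early swapping bring no gain at first order. Regular timing does matter. Suppose that the ticks are replaced by Poisson times of rate $x\rho$, with $0<x<1$. Each link becomes a birth–death chain whose stationary probability of being empty is
$$\Big(\sum_{m\ge0}\prod_{j=1}^m\frac\rho{x\rho+j}\Big)^{-1}=e^{-(1-x+x\log x+o(1))\rho}.$$
As $x\uparrow1$, this exponent is asymptotic to $(1-x)^2/2$, whereas $\kappa^{-1}(x)\sim(1-x)^2$. Near the full rate, a regular clock halves the coherence time needed.

### What remains open

For bounded loss rates, the proof of the exact law uses $\Gamma\le\Lambda$, which fails beyond $q=2$. We do not know whether adaptive swapping can beat the clocked protocol when $\alpha_0<\alpha<\alpha_1$.

The length scale of the exponential decay is also undetermined. For large $\rho$, (3.1) with $r=u=1$ and Theorem 5.1 place it between $e^{\rho-O(1)}$ and $e^{O(\rho\log\rho)}$.

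## Appendix A. Additional mathematical details

Let $(A_r)$ be counting processes on $[0,S]$ with no common jumps, finitely many jumps in total, and predictable intensities $\gamma_r$.

**(A.1) Change of intensity** [21]. Let $z_r$ be predictable and uniformly bounded away from zero and infinity. Then
$$L(t)=\exp\Big(\sum_r\int_0^t\log z_r\,dA_r-\sum_r\int_0^t(z_r-1)\gamma_r\,ds\Big)$$
is a positive local martingale. If it is a martingale, the intensities under $L(S)\mathsf P$ are $z_r\gamma_r$. Moreover,
$$\log L(t)=\sum_r\int_0^t\log z_r\,(dA_r-z_r\gamma_r\,ds)+\sum_r\int_0^t\gamma_r\,\ell(z_r)\,ds.$$

**(A.2) Concentration.** Fix $K,\eta>0$. There is $c>0$ such that, for large $\rho$ and all predictable $g_r$ with $|g_r|\le K$,
$$\mathsf P\Big(\sum_rA_r(S)\le K\rho,\ \ \sup_{t\le S}\Big|\sum_r\int_0^tg_r\,(dA_r-\gamma_r\,ds)\Big|>\eta\rho\Big)\le e^{-c\rho}.$$

To see this, take $z_r=e^{-1}$ in (A.1). On the first event, the total compensator is at most $2(K+1)\rho$, apart from a set of probability at most $e^{-\rho}$. Now apply the Bernstein inequality [22]: a local martingale $\mathcal M$ starting from zero, with jumps bounded by $K$, satisfies
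$$\mathsf P\big(|\mathcal M_t|\ge w\text{ and }\langle\mathcal M\rangle_t\le v\text{ for some }t\big)\le2e^{-w^2/(2v+2Kw)}.$$

**(A.3) Comparison.** Let $F(t,z)$ be locally bounded and nonincreasing in $z$, and let $\dot H=F(t,H)$. Suppose that a càdlàg function $U$ satisfies $U(0)\le H(0)+\eta$ and
$$U(t)-U(s)\le\int_s^tF(r,U(r))\,dr+\eta\qquad(s\le t).$$
Then $U\le H+2\eta$. Indeed, apply the hypothesis from times $s$ with $U(s)\le H(s)$ that approach the supremum of such times before $t$, or from $s=0$ if there are none. After that supremum, $F(r,U(r))\le F(r,H(r))$.
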